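# Semirandom Community Detection in Inhomogeneous Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks observed on the same nodes are pooled in the hope that every new layer sharpens the estimate of their common communities. When each layer follows a block model whose labels are a random perturbation of a global labeling, Chen, Liu and Ma showed that the minimax error exponent indeed grows linearly with the number of layers. We ask whether this gain survives edits that make each layer more faithful to its own communities. Such edits do not change the exponent of a single network. We show that in the multilayer model they impose a ceiling on the exponent of global estimation, so that exact recovery can be impossible with polylogarithmically many layers where nine unedited layers would suffice. We determine the sharp exponent and attain it in polynomial time. In contrast, the worst-layer exponent of individualized estimation is unaffected.

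## 1 Introduction

Many data sets consist of several networks on one set of nodes, with community structures that are similar but not identical. The *inhomogeneous multilayer stochastic block model* (IMLSBM), which goes back to Paul and Chen [14], describes this situation. There is a global assignment $z^\star\in\{\pm1\}^n$. Each layer $\ell\in[L]$ has its own assignment $z^{(\ell)}$, obtained by flipping every coordinate of $z^\star$ independently with probability $\rho$. Given these assignments, the graphs $A^{(\ell)}$ have independent edges, present with probability $p_\ell$ if $z^{(\ell)}_i=z^{(\ell)}_j$ and with probability $q_\ell<p_\ell$ otherwise.

Chen, Liu and Ma [2] found the sharp minimax exponents of two tasks when $\rho=o(1)$:

1. *global estimation* of $z^\star$;
2. *individualized estimation* of each $z^{(\ell)}$.

A standard test of such results is to admit a *monotone adversary* [1, 4]. Here the adversary sees all assignments and all graphs. It replaces each $A^{(\ell)}$ by any graph $G^{(\ell)}$ satisfying
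$$G^{(\ell)}_{ij}\ge A^{(\ell)}_{ij}\ \text{ if } z^{(\ell)}_i=z^{(\ell)}_j,\qquad G^{(\ell)}_{ij}\le A^{(\ell)}_{ij}\ \text{ otherwise},$$
and only $G=(G^{(\ell)})_\ell$ is observed. For one layer, these helpful edits leave the minimax exponent unchanged [3, 12]. This paper asks whether they also leave the benefit of pooling unchanged.

### 1.1 Main Contributions

Put $a_\ell=np_\ell/2$, $b_\ell=nq_\ell/2$, $\alpha_\ell=\log(a_\ell/b_\ell)$, and
$$I_\ell=(\sqrt{a_\ell}-\sqrt{b_\ell})^2,\qquad K_\ell=(a_\ell-b_\ell)\alpha_\ell,\qquad \kappa=\log(1/\rho).$$
Thus $I_\ell$ is the Chernoff information, and $K_\ell$ the Kullback–Leibler divergence, for testing one label in layer $\ell$. For $U\subseteq[L]$ let
$$\psi_U(\lambda)=\sum_{\ell\in U}\big(a_\ell^{1-\lambda}b_\ell^{\lambda}+a_\ell^{\lambda}b_\ell^{1-\lambda}-a_\ell-b_\ell\big),\qquad \psi_U^\star(x)=\max_{0\le\lambda\le1}\{\lambda x-\psi_U(\lambda)\}.$$
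Without an adversary, the global exponent of a set $S$ of layers is
$$E(S)=\min_{U\subseteq S}\begin{cases}|S\setminus U|\,\kappa/2+\psi^\star_U(0),&|S\setminus U|\text{ even},\\ (|S\setminus U|+1)\,\kappa/2+\psi^\star_U(-\kappa),&|S\setminus U|\text{ odd}.\end{cases}\tag{1}$$
This is the exponent of [2] in its Poisson form, which differs from the original by a factor $1+o(1)$ in our regime (Assumption 2.1).

#### 1.1.1 Global estimation error

Order the layers so that $K_1\ge\dots\ge K_L$. We prove that against a monotone adversary the minimax misclustering proportion is $e^{-(1+o(1))R}$, where
$$\boxed{R=\max_{1\le j\le L}\ \min\big\{E([j]),\ \kappa+K_j\big\}.}\tag{2}$$
The threshold for exact recovery is $R=\log n$. Thus layer $\ell$ contributes its full value at exponents below $\kappa+K_\ell$, and contributes nothing above that level.

The ceiling comes from *impostors*: nodes that are flipped in layer $\ell$, but whose edges happen to look typical of an unflipped node. There are about $ne^{-\kappa-K_\ell}$ of them. An edge from a node to an impostor in its own layer community is a helpful edit, yet it looks exactly like evidence for the opposite label.

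For example, let $p_\ell=4q_\ell=(\log n)/n$ and $\rho=n^{-1/3}$. Then
$$E([L])=\frac L8\log n,\qquad R=\min\Big\{\frac L8,\ \frac13+\frac38\log4\Big\}\log n .$$
Nine unedited layers give exact recovery. After helpful edits, more than $n^{0.14}$ nodes are misclassified for every $L=n^{o(1)}$.

#### 1.1.2 Individualized estimation error

The lower bounds of [2] imply that, even without edits, the expected error in some layer is at least $e^{-(1+o(1))E_{\rm ind}}$, where
$$E_{\rm ind}=\min\Big\{\sum_{\ell\in[L]} I_\ell,\ \min_{\ell\in[L]}J_\ell\Big\},\qquad J_\ell=\kappa+\psi^\star_{\{\ell\}}(-\kappa).$$
We attain this exponent in all layers at once, against every monotone adversary.

#### 1.1.3 Algorithm

Both rates are attained by a layer-wise initialization followed by a semidefinite program. The program asks every node for a sufficiently likely account of its labels. Only neighbors that are themselves typical and unflipped may support that account. A spectral constraint prevents a small set of false supporters from serving a much larger set of nodes.

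### 1.2 Related Work

Minimax exponents for the block model were obtained by Zhang and Zhou [18]. The closest work to ours is [2]. Weak recovery in multilayer models with perturbed labels was studied by Yang, Lin and Sen [17] and by Gong, Huang and Li [5]. These results concern unedited graphs.

For a single graph with two symmetric communities, helpful edits change neither the exact recovery threshold [6] nor the minimax exponent [3, 12]. Moitra, Perry and Wein [13] showed that they do move the weak recovery threshold. Perry and Wein [15] observed that with three or more communities they can move the exact recovery threshold, by making two communities interact more similarly with a third. For recent work on corruptions of a single graph, see [7]. Our effect has a different source, since each layer on its own is fully robust. We know of no earlier semirandom analysis of the IMLSBM.

Several ideas in the proofs are borrowed. The reduction to a test at one node follows [18, 2], and equalizing likelihoods is in the spirit of Huber's least favorable pairs [9]. Turning an identifiability proof into a semidefinite program is familiar from robust statistics [8, 10]. Liu and Moitra [12] used spectral bounds to limit the influence of small sets of nodes, and their algorithm is our initializer.

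### 1.3 Paper Organization

Section 2 constructs the adversary and proves the lower bound. Section 3 describes the algorithm, and Section 4 analyzes it. The lemmas are proved in the appendices.

### 1.4 Notation

We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The spectral norm is $\|\cdot\|$. Positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, may change between lines. They may depend on the constant $C_0$ below and on fixed accuracy parameters. All inequalities are asserted for large $n$.

## 2 Fundamental Limits and Costs of Helpful Edits

**Parameter space and loss.** Fix $\beta_n$ with $n^{-1/3}\le\beta_n=o(1)$, and let $\mathcal Z_n=\{z\in\{\pm1\}^n:|\sum_iz_i|\le\beta_nn\}$. The loss $\mathcal L(\hat z,z)$ is the proportion of coordinates in which $\hat z$ and $z$ differ, minimized over the sign of $\hat z$. The parameters $p_\ell,q_\ell,\rho$ are known. We assume the following throughout.

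**Assumption 2.1.** There are a constant $C_0$ and a sequence $d\to\infty$ with $d\le C_0\log n$ such that, for all $\ell$,
$$b_\ell\ge d/C_0,\qquad b_\ell+d/C_0\le a_\ell\le C_0d,\qquad e^{-C_0d}\le\rho=o(1),\qquad \log L=o(d).$$

In particular $\alpha_\ell\asymp1$, $I_\ell\asymp K_\ell\asymp d$, and $R=O(d)$.

Both of our bounds use a variational form of (1). It expresses $E(S)$ as the cost of the cheapest data that can be explained by either global label. Put $\Lambda_\ell(h)=\psi^\star_{\{\ell\}}(-h)$.

**Lemma 2.2 (Variational form of the exponent).**

(i) $\Lambda_\ell$ is convex, nonincreasing, nonnegative and 1-Lipschitz. Moreover $\Lambda_\ell(0)=I_\ell$, $\Lambda_\ell(h)=0$ for $h\ge K_\ell$, and $\Lambda_\ell(-h)=\Lambda_\ell(h)+h$.

(ii) For integers $k,k'\ge0$,
$$\min_{h\in\mathbb R^U}\max\Big\{k\kappa+\sum_{\ell\in U}\Lambda_\ell(h_\ell),\ k'\kappa+\sum_{\ell\in U}\Lambda_\ell(-h_\ell)\Big\}=k\kappa+\psi_U^\star\big((k'-k)\kappa\big),\tag{3}$$
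and the minimum is attained with $|h_\ell|\le K_\ell$. This value is at least $(k+k')\kappa/2+\sum_{\ell\in U}I_\ell$.

(iii) $E(S)$ is the minimum of (3) over partitions $S=U\cup F\cup F'$, with $k=|F|$ and $k'=|F'|$. Consequently $E$ is nondecreasing in $S$, and $E(S)\ge\sum_{\ell\in S}(\kappa/2\wedge I_\ell)$.

*Proof.* See Appendix C. ∎

### 2.1 Construction of the Adversary

Give $z^\star$ the uniform prior on $\{\pm1\}^n$. Fix $\theta>0$ with $R+3\theta d\le\log n$, and set
$$n_0=\lfloor ne^{-\theta d}\rfloor,\qquad V_0=[n_0],\qquad V_1=[n]\setminus V_0,\qquad \Gamma=e^{R+\theta d}.$$
Then $n_0/\Gamma\to\infty$ and $p_\ell\Gamma\le p_\ell n_0\le e^{-cd}$.

The adversary leaves the layers in $S=\{\ell:\kappa+K_\ell>R\}$ untouched and edits all the others. By (2), $E(S)\le R$. By Lemma 2.2(iii), $|S|=o(d)$.

#### 2.1.1 Choosing the targets

For $i\in V_0$, let $x_i$ record the edges between $i$ and $V_1$ in the layers of $S$. Let $P_r$ be the law of $x_i$ given $z_i^\star=r$ and the labels of $V_1$ in those layers. Put $\Theta=\sum_x(P_+\wedge P_-)(x)$.

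**Lemma 2.3 (Testing affinity of the untouched layers).** With probability $1-o(1)$, we have $\Theta\ge e^{-E(S)-o(d)}$, and hence $\Gamma\Theta\ge1$.

*Proof.* See Section A.1. ∎

If $\Gamma\Theta\ge1$, put each $i\in V_0$ into the target set $T$ independently with probability
$$\frac{(P_+\wedge P_-)(x_i)}{\Gamma\,\Theta\,P_{z_i^\star}(x_i)}.\tag{4}$$
Otherwise use probability $1/\Gamma$.

Condition on $z^\star$ and on the labels of $V_1$ in the layers of $S$. In both cases the events $\{i\in T\}$ are then independent, each with probability $1/\Gamma$. Hence $T$ is independent of $z^\star$ and the layers outside $S$, taken jointly.

#### 2.1.2 Editing a layer

Fix $\ell\notin S$, drop it from the notation, and write $\sigma=z^{(\ell)}$. Let
$$\kappa'=\log\frac{1-\rho}\rho,\qquad \nu=\log\frac{1-q}{1-p},\qquad \alpha'=\alpha+\nu.$$
For $u\in V_1$ define
$$\phi_u=\kappa'z_u^\star+\alpha'\sum_{v\in V_1}A_{uv}\sigma_v,\qquad f_u=\Gamma\wedge\max\{1,e^{-\sigma_u\phi_u}\}.$$
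Here $\phi_u$ is essentially the log-odds of $\sigma_u$ given the other labels and the graph on $V_1$. So $f_u$ is large when $u$ is an impostor.

For $i\in T$ and $u\in V_1$ with $\sigma_u=\sigma_i$, the adversary inserts a missing edge $iu$ independently with probability $(p-q)(f_u-1)/(1-p)$. It does nothing else. Given the labels, $T$, and the graph on $V_1$, the edges of $G$ between $T$ and $V_1$ are therefore independent, with probabilities
$$\pi_{iu}=q+(p-q)f_u\mathbf 1\{\sigma_u=\sigma_i\}\le pf_u\le p\Gamma.\tag{5}$$

### 2.2 Minimax Lower Bound for Global Estimation

For $i\in V_0$, consider an oracle that reveals $G$, $T$, and all global and layer labels, with two exceptions:

- it hides all labels of $i$;
- in each edited layer, it hides the layer labels of the $G$-neighbors of $i$ in $V_1$.

Let $\mathcal G_i$ be the resulting $\sigma$-field. Let $Q_\ell(r)$ be the likelihood of the revealed part of an edited layer $\ell$, given $T$, $z^\star_{-i}$ and $z_i^\star=r$.

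**Lemma 2.4 (An edited layer is uninformative).** Condition on any value of $T$ with $i\in T$ and $|T|\le2n_0/\Gamma$. For each $\ell\notin S$, with probability at least $1-e^{-cd}$,
$$\big|\log \big(Q_\ell(+1)/Q_\ell(-1)\big)\big|\le e^{-cd}.$$

*Proof.* See Section A.2. ∎

**Theorem 2.5 (Minimax lower bound for global estimation).** Fix $\delta>0$ and suppose $R+\delta d\le\log n$. There is a monotone adversary, which only adds edges, such that
$$\inf_{\hat z}\sup_{z^\star\in\mathcal Z_n}\mathbb P\big(\mathcal L(\hat z,z^\star)>e^{-R-\delta d}\big)\to1 .$$

*Proof.* Use the adversary above with $\theta=\delta/3$. The prior gives $\mathcal Z_n$ probability $1-o(1)$, so it suffices to prove the claim under the prior.

Suppose that $\Gamma\Theta\ge1$, that $i\in T$, and that $i$ has no neighbor in $V_0$ in any layer of $S$. Given all labels and $T$, the last event has probability at least $1-\sum_{\ell\in S}n_0p_\ell=1-o(1)$. The layers of $S$ and the choice of $T$ then contribute to the likelihood of $z_i^\star=r$ a factor proportional to
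$$(1-o(1))\,P_r(x_i)\cdot\frac{(P_+\wedge P_-)(x_i)}{\Gamma\Theta P_r(x_i)}.$$
This is the same for both values of $r$, up to a factor $1+o(1)$.

The remaining factor is $\prod_{\ell\notin S}Q_\ell(r)$. Since $Le^{-cd}\to0$, Lemma 2.4 gives the same conclusion for this product, with probability $1-o(1)$ given $T$.

Call $i$ *ambiguous* if both values of $z_i^\star$ have probability at least $1/3$ given $\mathcal G_i$. We have $|T|\sim{\rm Bin}(n_0,1/\Gamma)$. By Lemma 2.3 and Markov's inequality, with probability $1-o(1)$ at least half the targets are ambiguous. The number $Z$ of ambiguous nodes therefore satisfies $Z\ge n_0/(4\Gamma)$ with probability $1-o(1)$.

Fix an estimator $\hat z$. Let $D=\#\{j:\hat z_j\ne z_j^\star\}$, and let $D_{-i}$ be the same count without $i$. Put $k=ne^{-R-3\theta d}\ge1$. Deterministically,
$$\sum_{i\in V_0}\mathbf 1\{\hat z_i\neq z_i^\star,\ D_{-i}\le k\}\le k+1 .$$
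Both $\hat z_i$ and $D_{-i}$ are $\mathcal G_i$-measurable. Taking expectations gives $\frac13\mathbb E[Z\mathbf 1\{D\le k\}]\le k+1$. Hence
$$\mathbb P(D\le k)\le 12\Gamma(k+1)/n_0+o(1)=o(1).$$
Applying this to both $\hat z$ and $-\hat z$ finishes the proof. ∎

**Remark 2.6.** If $R<E([L])$, then $R\ge\kappa+K_L\gtrsim d$, so the slack $\delta d$ is a relative error of order $\delta$. If $R=E([L])$, the lower bound of [2] on the expected loss already has exponent $(1+o(1))R$.

## 3 A Two-Stage Algorithm

The algorithm takes a set $S$ of layers, a target exponent $t$, and a small constant $\eta>0$.

### 3.1 Stage I: Layer-Wise Initialization

We use the following result of Liu and Moitra [12, Theorem 3.3, with no corrupted nodes]. Consider a two-block model with known parameters, edited by a monotone adversary, with both blocks of size at least $n/4$. A polynomial-time algorithm achieves expected loss at most
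$$\exp\{-I_\ell+O(\sqrt{I_\ell}\log I_\ell)\}+1/n.\tag{6}$$
Apply it to each layer of $S$ to obtain $\tilde z^{(\ell)}$. Choose the signs so that all these vectors have nonnegative inner product with the first one.

### 3.2 Stage II: Joint Refinement via Semidefinite Programming

A *claim* $x$ consists of:

- a node $v_x$ and a global label $r_x$;
- for each $\ell\in S$, a layer label $s_x^\ell$ and a flag $w_x^\ell\in\{0,1\}$, where $w_x^\ell=1$ is allowed only if $s_x^\ell=r_x$;
- one more flag, indicating whether the claim is *exempt*.

The flag $w_x^\ell=1$ asserts that the node is typical and unflipped in layer $\ell$, so that it may support its neighbors.

The variables are matrices $M$ and $W^\ell$, $\ell\in S$, indexed by pairs of claims. Write $y_x=M_{xx}$ and $y(\mathcal Q)=\sum_{x\in\mathcal Q}y_x$. Define
$$M^\ell_{xx'}=M_{xx'}\mathbf 1\{s^\ell_x=s^\ell_{x'},\ w^\ell_{x'}=1\},\qquad m_x^\ell=\alpha_\ell\Big(\sum_{x'}W^\ell_{xx'}-\sum_{x':\,s^\ell_{x'}\ne s^\ell_x}G^{(\ell)}_{v_xv_{x'}}M_{xx'}\Big).$$
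Thus the *margin* $m_x^\ell$ weighs selected edges supporting $x$ against all edges opposing it.

Let $\bar\Lambda_\ell(h)$ be the maximum of $(-\lambda h-\psi_{\{\ell\}}(\lambda)-2\eta d)_+$ over the multiples $\lambda$ of $1/\lceil d\rceil$ in $[0,1]$. For $|h|\le K_\ell$, restricting to this grid loses $O(1)$. For $|h|>K_\ell$, the maximum is at an endpoint. Hence
$$\Lambda_\ell-3\eta d\le\bar\Lambda_\ell\le(\Lambda_\ell-2\eta d)_+.\tag{7}$$

Put $\bar N=ne^{-(1-2\eta)t}$ and $\tau=C_1\sqrt d$, with $C_1$ as in Lemma 4.1. We seek any solution of the following system, in which $\ell$ ranges over $S$.

**(P1)** $M$ is positive semidefinite and entrywise nonnegative. For every node $u$ and claim $x$, we have $\sum_{x':v_{x'}=u}y_{x'}=1$ and $\sum_{x':v_{x'}=u}M_{xx'}=y_x$.

**(P2)** For every $x'$, the sum of $M_{xx'}$ over the claims $x$ with $s_x^\ell\ne\tilde z^{(\ell)}_{v_x}$ is at most $(n/d)\,y_{x'}$.

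**(P3)** We have $0\le W^\ell_{xx'}\le G^{(\ell)}_{v_xv_{x'}}M^\ell_{xx'}$ and
$$\begin{pmatrix}\tau\,{\rm diag}(y)&W^\ell-p_\ell M^\ell\\ (W^\ell-p_\ell M^\ell)^\top&\tau\,{\rm diag}(y)\end{pmatrix}\succeq0 .$$

**(P4)** The exempt claims have total mass at most $\bar N$. Every other claim $x$ satisfies
$$\sum_{\ell\in S}\Big(\kappa\mathbf 1\{s_x^\ell\ne r_x\}\,y_x+y_x\bar\Lambda_\ell(m_x^\ell/y_x)\Big)\le t\,y_x,$$
and $m_x^\ell\ge(K_\ell-2\eta d)y_x$ whenever $w_x^\ell=1$.

The outputs are
$$\hat z_v^\star={\rm sign}\sum_{x:v_x=v}r_xy_x,\qquad \hat z_v^{(\ell)}={\rm sign}\sum_{x:v_x=v}s^\ell_xy_x.$$

The function $y\bar\Lambda_\ell(m/y)$ is a maximum of $O(d)$ linear functions of $(m,y)$, which also defines it at $y=0$. So the system is a semidefinite program. We will always have $|S|=o(d)$, and then there are $4n3^{|S|}=n^{1+o(1)}$ claims. The program is therefore solvable in polynomial time. As is customary, we ignore the exponentially small numerical error of the solver.

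## 4 Performance of the Two-Stage Algorithm

### 4.1 Performance of the Refinement

In this subsection we assume that $t\to\infty$, $t\le\kappa+K_1$, and $|S|=o(t)$, and that $\eta$ is small in terms of $C_0$.

The following notions refer to the *unedited* graphs. In layer $\ell$, let $X_v^\ell$ and $Y_v^\ell$ count the neighbors of $v$ inside and outside its community. Put $H_v^\ell=\alpha_\ell(X_v^\ell-Y_v^\ell)$, whose typical value is $K_\ell$. Let $\gamma$ be a large constant.

Call $v$ a *witness* in layer $\ell$ if
$$z_v^{(\ell)}=z_v^\star,\qquad H_v^\ell\ge K_\ell-\eta d,\qquad X_v^\ell+Y_v^\ell\le\gamma d.$$
Let $F_v=\{\ell\in S:z_v^{(\ell)}\ne z_v^\star\}$. Call $v$ *regular* if in each layer $\ell\in S$ it has degree at most $\gamma d$ and at most $\eta d/\alpha_\ell$ neighbors that are not witnesses, and if
$$\kappa|F_v|+\sum_{\ell\in S}\big(\Lambda_\ell(H_v^\ell)-\eta d\big)_+\le t.\tag{8}$$

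Let $\tilde A^{(\ell)}$ be $A^{(\ell)}$ with all edges at nodes of degree above $\gamma d$ removed. Let $P^{(\ell)}_{uv}$ equal $p_\ell$ if $z^{(\ell)}_u=z^{(\ell)}_v$, and $q_\ell$ otherwise.

**Lemma 4.1 (Regularity).** There are constants $\gamma$ and $C_1$, depending only on $C_0$, such that for every $z^\star\in\mathcal Z_n$ and every monotone adversary, the following hold with probability at least $1-e^{-ct}$.

(a) Up to one common sign, $\tilde z^{(\ell)}$ and $z^{(\ell)}$ differ in at most $n/d$ coordinates for all $\ell\in S$.

(b) $\|\tilde A^{(\ell)}-P^{(\ell)}\|\le C_1\sqrt d$ for all $\ell\in S$.

(c) At most $\bar N$ nodes are not regular.

*Proof.* See Section B.1. ∎

The rest of the analysis is deterministic. Negating all true labels if necessary, we take the sign in (a) to be positive.

For a claim $x$ at a node $v$, let
$$U_x=\{\ell\in S:s^\ell_x\ne z_v^{(\ell)}\},\qquad F'_x=\{\ell\in S:s_x^\ell\ne r_x\}.$$
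These are the layers in which the claim is wrong and the layers in which it asserts a flip.

Call $x$ *deceptive* if, for some $\ell\in U_x$, either $w_x^\ell=1$ or $v$ is a witness in layer $\ell$. Such a claim supplies false support or removes true opposition.

Call $x$ *plausible* if both of the following hold:
$$\max\Big\{\kappa|F_v|+\sum_{\ell\in U_x}\Lambda_\ell(H^\ell_v),\ \kappa|F'_x|+\sum_{\ell\in U_x}\Lambda_\ell(-H_v^\ell)\Big\}\le(1+C_2\eta)t,\tag{9}$$
$$H_v^\ell\le-K_\ell+5\eta d\quad\text{for every }\ell\in U_x\text{ with }w_x^\ell=1.\tag{10}$$
Here $C_2$ is a sufficiently large constant depending only on $C_0$.

**Proposition 4.2 (Soundness of the program).** Suppose (a)–(c) of Lemma 4.1 hold. Then (P1)–(P4) are feasible. If a set $\mathcal B$ of claims contains every deceptive claim and no plausible claim, then every solution satisfies $y(\mathcal B)\le3\bar N$.

*Proof.* See Section B.2. ∎

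### 4.2 Performance for Global Estimation

**Theorem 4.3 (Upper bound for global estimation).** For every fixed $\delta\in(0,1)$, there is a polynomial-time estimator such that
$$\mathbb P\big(\mathcal L(\hat z^\star,z^\star)\le e^{-(1-\delta)R}\big)\to1,$$
uniformly over $z^\star\in\mathcal Z_n$ and over monotone adversaries.

*Proof.* Let $j$ be the smallest maximizer in (2). Run the algorithm with $S=[j]$, $t=(1-\delta/2)R$, and $\eta$ small in terms of $\delta$ and $C_0$. Minimality of $j$ gives $E([j-1])<R$. Since $\kappa\to\infty$, Lemma 2.2(iii) yields $R\to\infty$ and $j=o(R)$. So Section 4.1 applies.

Let $\mathcal B$ consist of the deceptive claims and the claims with a wrong global label. Suppose that some $x\in\mathcal B$, at a node $v$, is plausible.

*Case 1: $r_x\ne z_v^\star$.* Every layer of $S\setminus U_x$ lies in exactly one of $F_v$ and $F_x'$. By (9) and Lemma 2.2(iii), $E(S)\le(1+C_2\eta)t<R$. This contradicts the choice of $j$.

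*Case 2: $r_x=z_v^\star$.* Then $x$ is deceptive in some layer $\ell\in U_x$.

- If $v$ is a witness in that layer, then $\ell\in F_x'$ and $\Lambda_\ell(-H_v^\ell)\ge H_v^\ell\ge K_\ell-\eta d$.
- If $w_x^\ell=1$, then $\ell\in F_v$, and (10) gives $\Lambda_\ell(H_v^\ell)\ge-H_v^\ell\ge K_\ell-5\eta d$.

Either way, (9) gives $\kappa+K_\ell-5\eta d\le(1+C_2\eta)t$. This is impossible for small $\eta$, because $K_\ell\asymp d$ and $\kappa+K_\ell\ge R$.

Proposition 4.2 now gives $y(\mathcal B)\le3\bar N$. A misclassified node carries mass at least $1/2$ in $\mathcal B$. Hence there are at most $6\bar N\le ne^{-(1-\delta)R}$ such nodes. ∎

### 4.3 Performance for Individualized Estimation

**Theorem 4.4 (Upper bound for individualized estimation).** For every fixed $\delta\in(0,1)$, there are polynomial-time estimators such that
$$\mathbb P\Big(\max_{\ell\in[L]}\mathcal L(\hat z^{(\ell)},z^{(\ell)})\le e^{-(1-\delta)E_{\rm ind}}\Big)\to1,$$
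uniformly over $z^\star\in\mathcal Z_n$ and over monotone adversaries.

*Proof.* Lemma 2.2(i) gives $I_\ell\le J_\ell\le\kappa+I_\ell$, so $E_{\rm ind}\asymp d$. Each layer therefore belongs to a set $S$ of bounded size with $\sum_{\ell\in S}I_\ell\ge E_{\rm ind}$. Run the algorithm on $S$ with $t=(1-\delta/2)E_{\rm ind}$ and small $\eta$. Take $\mathcal B=\{x:U_x\neq\varnothing\}$, which contains every deceptive claim.

Let $x\in\mathcal B$ be a claim at $v$, and pick $\ell\in U_x$. If $F_v\cup F_x'\ne\varnothing$, then (3) with $U=\{\ell\}$ shows that the left side of (9) is at least $J_\ell$. Otherwise $U_x=S$, and it is at least $\sum_{\ell\in S}I_\ell$. So $x$ is not plausible.

By Proposition 4.2, every layer of $S$ has at most $6\bar N$ errors, with probability at least $1-e^{-cd}$. A union bound over the $L$ runs finishes the proof. ∎

### 4.4 Minimax Optimality

Theorem 2.5, Remark 2.6 and Theorem 4.3 together establish the exponent (2). Theorem 4.4 matches the lower bound of [2] for the worst layer. We record two consequences.

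**Corollary 4.5 (Exact recovery).** Fix $\epsilon>0$. If $R\ge(1+\epsilon)\log n$, then $z^\star$ is recovered up to sign in polynomial time against every monotone adversary, with probability $1-o(1)$. If $R\le(1-\epsilon)\log n$, then some adversary that only adds edges makes the worst-case probability of exact recovery $o(1)$ for every estimator.

*Proof.* For small $\delta$, Theorem 4.3 gives a loss below $1/n$. For the converse, apply Theorem 2.5 with $\delta=\epsilon/C_0$. ∎

**Corollary 4.6 (When the ceiling first appears).** If $L\le3$, then $R=E([L])$. If all layers have the same $(p_\ell,q_\ell)$, then $R=E([L])\wedge(\kappa+K_1)$, and this equals $E([L])$ for $L\le6$. Neither 3 nor 6 can be increased.

*Proof.* Placing layer 1 in $F$ and layer 2, if present, in $F'$ gives $E([L])\le\kappa+\sum_{\ell\ge3}I_\ell$. The inequality $\log x\ge2(x-1)/(x+1)$ at $x=\sqrt{a_\ell/b_\ell}$ gives $K_\ell\ge4I_\ell$. So $E([L])\le\kappa+K_L$ in both stated cases. The formulas for $R$ follow from the monotonicity of $E$.

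The example in Section 1.1.1 has $R<E([7])$. For four layers, take three identical layers with $I_\ell=\kappa/2$ and a fourth with $K_4\le\kappa/2$. Then $R=3\kappa/2$, whereas $E([4])=3\kappa/2+I_4$. ∎

**Remark 4.7 (Inhomogeneity is the cause).** The upper bounds use only that the flipping probability is at most $e^{-\kappa}$. If $\rho=0$ and $L$ is bounded, running the algorithm with $\kappa=2\sum_\ell I_\ell$ attains the full exponent $\sum_\ell I_\ell$ against every monotone adversary.

We have not determined the exponent when $\log L\gtrsim d$, or the individualized exponent of a layer other than the worst one.

## Appendix A. Proofs of Lower Bounds

Call a layer *balanced* if $|\sum_{u\in V_1}z_u^{(\ell)}|\le n^{2/3}$. Under the prior, a given layer fails to be balanced with probability at most $2e^{-n^{1/3}/2}$. In a balanced layer, the two communities meet $V_1$ in $n_\pm=(1+o(1))n/2$ nodes.

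### A.1 Proof of Lemma 2.3

Assume that all layers of $S$ are balanced. Let $(U,F,F',h)$ be optimal in Lemma 2.2(iii), with $|h_\ell|\le K_\ell$. Since $\sum_{\ell\in U}I_\ell\le E(S)=O(d)$, the set $U$ has bounded size.

For $\ell\in U$, choose $\lambda\in[0,1]$ with $\psi_{\{\ell\}}'(\lambda)=-h_\ell$. Put $k_+=a_\ell^{1-\lambda}b_\ell^\lambda$ and $k_-=a_\ell^\lambda b_\ell^{1-\lambda}$, so that $h_\ell=\alpha_\ell(k_+-k_-)$. Consider the event that $i$ has exactly $\lfloor k_\pm\rfloor$ neighbors with label $\pm1$ in $V_1$.

By Stirling's formula, given $z_i^{(\ell)}=+1$, the negative log-probability of this event is
$$k_+\log\frac{k_+}{a_\ell}+k_-\log\frac{k_-}{b_\ell}-\psi_{\{\ell\}}(\lambda)+o(d)=-\lambda h_\ell-\psi_{\{\ell\}}(\lambda)+o(d)=\Lambda_\ell(h_\ell)+o(d).$$
Given $z_i^{(\ell)}=-1$, it is $\Lambda_\ell(-h_\ell)+o(d)$. Given the two counts, the set of neighbors has the same law under both labels.

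Each $P_r$ is a mixture over the set of layers in which $i$ is flipped. In $P_+$ keep only the component with flips on $F$. In $P_-$ keep only the component with flips on $F'$. These two components give $i$ the same layer labels on $F\cup F'$. Therefore
$$\Theta\ge(1-\rho)^{|S|}e^{-o(d)}\min\Big\{\rho^{|F|}e^{-\sum_U\Lambda_\ell(h_\ell)},\ \rho^{|F'|}e^{-\sum_U\Lambda_\ell(-h_\ell)}\Big\}=e^{-E(S)-o(d)}.\qquad∎$$

### A.2 Proof of Lemma 2.4

Condition on $T$ and on a balanced $\sigma$. The signs $z_u^\star\sigma_u$ are then independent of each other and of $A$, and each is negative with probability $\rho$. For $u\in V_1$ with $\sigma_u=s$,
$$\sigma_u\phi_u=\kappa'z_u^\star\sigma_u+\alpha'(X-Y),\qquad X\sim{\rm Bin}(n_s-1,p),\quad Y\sim{\rm Bin}(n_{-s},q).$$

**Step 1: Moments of the weights.** Direct computation gives
$$\mathbb Ee^{-\sigma_u\phi_u}=e^{-\nu(n_s-1-n_{-s})}=1+o(1).$$
Changing one edge changes $f_u$ by a factor of at most $e^{\alpha'}$. Hence
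$$\mathbb Ef_u\le3,\qquad \mathbb E[f_u\mid A_{uv}]\le C.\tag{11}$$

Write $\psi=\psi_{\{\ell\}}$. For $\lambda\in(0,1]$ we have $\psi(-\lambda)=\psi(1+\lambda)\le\lambda K+C\lambda^2d$. So both $\mathbb Ee^{\lambda\sigma_u\phi_u}$ and $\mathbb Ee^{-(1+\lambda)\sigma_u\phi_u}$ are at most $\exp\{\lambda(\kappa+K)+C\lambda^2d+o(d)\}$. Also,
$$f_u\mathbf 1\{|\phi_u|>\log\Gamma\}\le\Gamma^{-\lambda}\big(e^{\lambda\sigma_u\phi_u}+e^{-(1+\lambda)\sigma_u\phi_u}\big).$$
Because the layer is edited, $\log\Gamma\ge\kappa+K+\theta d$. Taking $\lambda$ to be a small constant yields
$$\mathbb E\big[f_u\mathbf 1\{|\phi_u|>\log\Gamma\}\big]\le e^{-cd}.\tag{12}$$
This is the step at which the ceiling $\kappa+K$ enters.

Next let $B=(p-q)\sum_{u\in V_1}\sigma_uf_u$. The weights $f_u$ and $f_v$ are independent given $A_{uv}$, so (11) gives $|{\rm Cov}(f_u,f_v)|\le Cp$. Also ${\rm Var}f_u\le3\Gamma$. Thus
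$${\rm Var}\,B\lesssim p^2(n\Gamma+n^2p)\le e^{-cd}.$$

The laws of $(X,Y)$ for $s=\pm1$ are both obtained from one common pair of binomials by adding at most $n^{2/3}$ independent trials. Each trial succeeds with probability at most $p$, and each success changes $f_u$ by a bounded factor. So the two values of $\mathbb Ef_u$ differ by $O(pn^{2/3})$. It follows that $|\mathbb EB|\lesssim d^2n^{-1/3}$, and hence
$$\mathbb EB^2\le e^{-cd}.\tag{13}$$

**Step 2: The neighborhood of the target.** Let $N$ be the set of $G$-neighbors of $i$ in $V_1$. Let $N'$ be the set of nodes of $V_1$ adjacent to some node of $N$. We show that the following hold with probability at least $1-e^{-cd}$.

- **(N1)** The node $i$ has no neighbor in $V_0$. No node of $N$ has a neighbor in $V_0\setminus\{i\}$. No node of $N'$ has a neighbor in $T$.
- **(N2)** $|\phi_u|\le\log\Gamma$ for all $u\in N$.
- **(N3)** $\Upsilon:=|B|+\big(1+|N|+|N'|+p\sum_{v\in V_1}f_v\big)^2\big(pn_0+\nu n^{2/3}\big)\le e^{-cd}$.

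By (5), (11) and $|T|p\Gamma\le2pn_0$, the expected number of edges and paths violating (N1) is at most
$$pn_0+3pn_0\sum_up\,\mathbb Ef_u+2pn_0\sum_{u,v}p\,\mathbb E[f_uA_{uv}]\lesssim d^2pn_0.$$
By (12), the expected number of nodes violating (N2) is at most $npe^{-cd}$. The quantity that is squared in (N3) has mean $O(d^2)$, while $pn_0+\nu n^{2/3}\le e^{-cd}$. So (N3), with a smaller constant $c$, follows from (13) and Markov's inequality.

Since $i\in T$, (N1) also implies that $N$ spans no edge.

**Step 3: The likelihood.** Assume (N1)–(N3). The hidden variables of the layer are $\sigma_i$ and $(\sigma_u)_{u\in N}$. Because $N$ spans no edge, $\phi_u$ for $u\in N$ does not depend on them. Neither does $f_v$ for $v\notin N\cup N'$.

Apart from $\mathbb P(\sigma_i\mid z_i^\star=r)$, the joint probability of $(\sigma,G)$ has four groups of factors that involve hidden variables.

1. *The priors of $(\sigma_u)_{u\in N}$ and the pairs in $V_1$ that meet $N$.* A pair $uv$ contributes a constant times $\exp\{\sigma_u\sigma_v(\alpha'A_{uv}-\nu)/2\}$. The terms containing $\nu$ sum to $O(\nu|N|(n^{2/3}+|N|))$. So this group is proportional to $e^{O(\Upsilon)}\prod_{u\in N}e^{\sigma_u\phi_u/2}$.

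2. *The edges from $i$ to $N$.* They contribute $\prod_{u\in N}\pi_{iu}$.

3. *The non-edges from $i$ to $V_1\setminus(N\cup N')$.* Expand $\log(1-\pi_{iv})$ using (5). Up to an additive constant, their log-probability is
$$-\sigma_iB/2+O\Big(p\Gamma\big(|N|+|N'|+p\textstyle\sum_vf_v\big)\Big)=O(\Upsilon).$$

4. *The remaining pairs between $V_0$ and $N\cup\{i\}$, and the pairs between $T$ and $N'$.* By (N1) these are all non-edges. Their edge probabilities sum to $O(\Upsilon)$ for every value of the hidden variables, so they contribute $e^{O(\Upsilon)}$.

Now sum over $(\sigma_u)_{u\in N}$. By (N2), the truncation at $\Gamma$ is inactive for both values of $\sigma_u$. The factor of $u\in N$ is therefore
$$\sum_{s=\pm1}e^{s\phi_u/2}\Big[q+(p-q)\max\{1,e^{-s\phi_u}\}\mathbf 1\{s=\sigma_i\}\Big]=2q\cosh(\phi_u/2)+(p-q)e^{|\phi_u|/2}.$$
The right side does not depend on $\sigma_i$. Summing over $\sigma_i$ gives $Q_\ell(+1)/Q_\ell(-1)=e^{O(\Upsilon)}$. ∎

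## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Lemma 4.1

Let $\mathcal E$ be the event that every layer of $S$ has at most $\rho n+n^{2/3}$ flips. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le|S|e^{-2n^{1/3}}$. On $\mathcal E$, all communities have size $(1+o(1))n/2$. Recall also that $t=O(d)$ and $|S|=o(d)$.

**Part (a).** Condition on labels satisfying $\mathcal E$. For a given layer, the other layers only supply the adversary with independent randomness. By (6) and Markov's inequality, all initial losses are at most $1/d$ with probability at least $1-e^{-cd}$. Every $z^{(\ell)}$ is within Hamming distance $o(n)$ of $z^\star$, so the signs chosen in Stage I agree.

**Part (b).** A degree exceeds $\gamma d$ with probability at most $(enp_\ell/(\gamma d))^{\gamma d}$. For large $\gamma$ this is at most $e^{-t-d}$. So with probability at least $1-e^{-cd}$, at most $10/p_\ell$ nodes are trimmed in each layer of $S$.

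We now use [11, Theorem 2.1], which concerns graphs with independent edges of probabilities at most $p$. With probability at least $1-1/n$, removing the edges at any set of at most $10/p$ nodes leaves an adjacency matrix within $C(\sqrt{np}+\sqrt{d'})$ of the original expectation in spectral norm. Here $d'$ is the largest remaining degree. Since $P^{(\ell)}$ differs from that expectation only by $p_\ell$ on the diagonal, (b) follows.

**Part (c).** Given labels satisfying $\mathcal E$, the Chernoff bound with $\lambda\in[0,1]$ gives
$$\mathbb P(H_v^\ell\le h)\le e^{-\Lambda_\ell(h)+o(d)},$$
uniformly in $h$. Hence, for $x>0$, the variable $(\Lambda_\ell(H_v^\ell)-\eta d)_+$ exceeds $x$ with probability at most $e^{-x-\eta d/2}$. Its exponential moment of order $1-\eta$ is therefore $1+o(1)$. The corresponding moment of $\kappa\mathbf 1\{\ell\in F_v\}$ is at most 2. So the probability that $\mathcal E$ holds and (8) fails is at most $3^{|S|}e^{-(1-\eta)t}$.

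To count neighbors that are not witnesses, fix a layer and put $k=\lfloor\eta d/(2\alpha_\ell)\rfloor$. Fix distinct nodes $u_1,\dots,u_k$ other than $v$, and ignore all edges within $\{v,u_1,\dots,u_k\}$. If $u_j$ is unflipped and not a witness, then either its remaining value of $H$ is below $K_\ell-\eta d/2$, or its remaining degree exceeds $\gamma d-k$.

Given the labels, these $k$ events are independent of one another and of the edges at $v$. Each has probability at most $e^{-cd}$. Averaging over the flips, the probability that $\mathcal E$ holds and $v$ has at least $k$ neighbors that are not witnesses is at most
$$\binom nkp_\ell^k\big(\rho+e^{-cd}\big)^k\le\big(C(\rho+e^{-cd})\big)^k\le e^{-t-d}.$$
The last step uses $\rho=o(1)$ and $k\asymp d$.

The expected number of irregular nodes on $\mathcal E$ is thus at most $ne^{-(1-\eta)t+o(t)}$. Markov's inequality proves (c). ∎

### B.2 Proof of Proposition 4.2

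**Feasibility.** Give each node the claim that carries its true labels and witness flags, and make that claim exempt exactly when the node is irregular. Let $y$ be the indicator vector of these claims, and let $M=yy^\top$. Put $W^\ell_{xx'}=\tilde A^{(\ell)}_{v_xv_{x'}}M^\ell_{xx'}$.

Condition (P1) is immediate, and (P2) follows from (a). The entrywise bounds in (P3) hold because the adversary cannot delete an edge inside a community. The nonzero part of $W^\ell-p_\ell M^\ell$ is block diagonal, and its two blocks are submatrices of $\tilde A^{(\ell)}-P^{(\ell)}$. So the rest of (P3) follows from (b).

The adversary cannot add an edge between communities, so a regular node has $m_x^\ell\ge H_v^\ell-\eta d$. Now (P4) follows from (c), (7), (8) and the Lipschitz property of $\Lambda_\ell$.

For the rest of the proof, fix any solution and put $\mu=y(\mathcal B)$.

**Step 1: Margins of wrong claims.** Fix $\ell\in S$ and drop it from the notation. Say that $x$ is *wrong* if $\ell\in U_x$. Let $\mathcal B_1$ be the set of wrong claims with $w_x=1$, and let $\mathcal B_2$ be the set of wrong claims at witnesses. Both sets consist of deceptive claims, so both lie in $\mathcal B$.

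For a wrong claim $x$ at $v$, put
$$e_x=\alpha\sum_{x'\in\mathcal B_1}W_{xx'}+\alpha\sum_{x'\in\mathcal B_2}\tilde A_{vv_{x'}}M_{xx'}.$$
We show that if $v$ is regular, then
$$m_x\le(-H_v+\eta d)y_x+e_x.\tag{14}$$

A claim that supports $x$ either lies in $\mathcal B_1$ or sits at a node $u$ in the community opposite to $v$. For such $u$ we have $G_{vu}\le A_{vu}$. By (P1) and (P3), the support from claims of the second kind is at most $Y_vy_x$.

Next, at least $X_v-\eta d/\alpha$ witnesses $u$ in the community of $v$ have $G_{vu}=\tilde A_{vu}=1$. The correct claims at such a node oppose $x$. By (P1), they contribute
$$y_x-\sum_{x'\in\mathcal B_2:\,v_{x'}=u}M_{xx'}$$
to the opposing sum in $m_x$. Subtracting this opposition from the support gives (14).

**Step 2: The error terms are rarely large.** Let $\mathcal Q$ be any set of wrong claims. A wrong claim either disagrees with $\tilde z^{(\ell)}$ or sits at one of the at most $n/d$ nodes where $\tilde z^{(\ell)}$ is incorrect. By (P1) and (P2), for every $x'$,
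$$p\sum_{x\in\mathcal Q}M_{xx'}\le\frac{2pn}d\,y_{x'}\le4C_0y_{x'}.\tag{15}$$
Testing (P3) on multiples of the indicator vectors of $\mathcal Q$ and $\mathcal B_1$, and using (15), we get
$$\sum_{x\in\mathcal Q}\sum_{x'\in\mathcal B_1}W_{xx'}\le\tau\sqrt{y(\mathcal Q)\mu}+4C_0\mu.$$

For the second part of $e_x$, write $M_{xx'}=\langle g_x,g_{x'}\rangle$. By (P1), distinct claims at the same node have orthogonal vectors. Let $\mathbf a_v$ and $\mathbf b_v$ be the sums of $g_x$ over the claims at $v$ that lie in $\mathcal Q$ and in $\mathcal B_2$, respectively. Then $\sum_v\|\mathbf a_v\|^2=y(\mathcal Q)$ and $\sum_v\|\mathbf b_v\|^2\le\mu$. By (b) and (15),
$$\sum_{v,u}\tilde A_{vu}\langle\mathbf a_v,\mathbf b_u\rangle\le\|\tilde A-P\|\sqrt{y(\mathcal Q)\mu}+p\sum_{x\in\mathcal Q}\sum_{x'\in\mathcal B_2}M_{xx'}\le\tau\sqrt{y(\mathcal Q)\mu}+4C_0\mu.$$

Put $\xi_x^\ell=(e_x-\eta d\,y_x)_+$ for wrong claims, and $\xi_x^\ell=0$ for the others. Taking $\mathcal Q=\{x:\xi^\ell_x>0\}$ gives
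$$\sum_x\xi_x^\ell\le2\alpha\tau\sqrt{y(\mathcal Q)\mu}-\eta d\,y(\mathcal Q)+8\alpha C_0\mu\le\Big(\frac{\alpha^2\tau^2}{\eta d}+8\alpha C_0\Big)\mu=O(\mu).\tag{16}$$

**Step 3: Implausible claims need large error terms.** Let $x$ be a nonexempt claim at a regular node $v$, and suppose that $\sum_\ell\xi_x^\ell<\eta d\,y_x$. We show that $x$ is plausible.

By (14), $m_x^\ell/y_x\le-H_v^\ell+3\eta d$ for every $\ell\in U_x$. Together with the last condition of (P4), this gives (10). Together with (7), it gives
$$\bar\Lambda_\ell(m^\ell_x/y_x)\ge\Lambda_\ell(-H_v^\ell)-6\eta d.$$
By (8) and (P4), both entries of the maximum in (9) are therefore at most $t+6\eta d|U_x|$.

By convexity, the average of these two entries is at least $|U_x|\min_\ell I_\ell$. For small $\eta$, it follows that $|U_x|\le2t/\min_\ell I_\ell$. Thus (9) holds whenever $C_2\ge12d/\min_\ell I_\ell$, and this ratio is bounded in terms of $C_0$.

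**Conclusion.** No claim in $\mathcal B$ is plausible. The exempt claims and the claims at irregular nodes have total mass at most $2\bar N$. By Step 3 and (16),
$$\eta d\,(\mu-2\bar N)\le\sum_{\ell\in S}\sum_x\xi_x^\ell=O(|S|\mu)=o(d)\,\mu.$$
Hence $\mu\le3\bar N$. ∎

## Appendix C. Properties of Key Information-Theoretic Quantities

*Proof of Lemma 2.2.* (i) The function $\psi=\psi_{\{\ell\}}$ is convex and satisfies
$$\psi(\lambda)=\psi(1-\lambda),\qquad \psi(0)=0,\qquad \psi'(0)=-K_\ell,\qquad \psi(1/2)=-I_\ell.$$
All the claims follow from $\Lambda_\ell(h)=\max_{0\le\lambda\le1}\{-\lambda h-\psi(\lambda)\}$. For the last one, substitute $1-\lambda$ for $\lambda$.

(ii) By (i), truncating $h_\ell$ to $[-K_\ell,K_\ell]$ increases neither entry of the maximum. Write the maximum of the two entries as the maximum of their convex combinations. By (i) and the minimax theorem [16], the left side of (3) equals
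$$\max_{0\le\lambda\le1}\Big\{(1-\lambda)k\kappa+\lambda k'\kappa+\sum_{\ell\in U}\min_{|h|\le K_\ell}\big(\Lambda_\ell(h)+\lambda h\big)\Big\}.$$
The inner minimum is $-\psi_{\{\ell\}}(\lambda)$, attained at $h=-\psi'_{\{\ell\}}(\lambda)$. This proves (3). Taking $\lambda=1/2$ gives the stated lower bound.

(iii) The right side of (3) is $(k+k')\kappa/2+g((k'-k)\kappa)$, where $g(x)=\psi_U^\star(x)-x/2$ is even and convex. With $k+k'=|S\setminus U|$ fixed, it is smallest at $k'-k=0$ or $k'-k=-1$, according to parity. These are the two cases of (1).

Removing a layer from a partition removes only nonnegative terms from the left side of (3), so $E$ is nondecreasing. The final inequality follows from (ii). ∎
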